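\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
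\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Limits of Reparametrization: A Generic Mirror Flow\\ Is Not a Gradient Flow from Random Initialization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Li, Wang, Lee and Arora, every mirror flow is simulated by gradient flow on some reparametrized model, provided that the parameters start on a special submanifold. We show that this proviso cannot be removed. For $d\ge3$ weights and any number $D$ of parameters, there is a single nontrivial algebraic partial differential equation with the following property. For every smooth model and almost every initialization, if gradient flow is a mirror flow, even up to a time warp, then the Taylor series of its potential solves the equation. The potential may depend on the initialization, and the parametrization need not be commuting. A generic Legendre function solves no such equation. So no smooth model, of any size, produces a generic mirror flow with positive probability. The threshold $d=3$ is sharp, and for commuting parametrizations the sharp threshold is $d=2$. In contrast, one explicit family of commuting parametrizations approximates every mirror flow as $D\to\infty$.
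\end{abstract}

\section{Introduction}\label{sec:intro}

Most exact descriptions of \emph{implicit bias} in regression come from one argument. The weights $w\in\RR^d$ are written as $w=G(x)$ with $x\in\RR^D$, and $x$ is trained by gradient flow on $L\circ G$. The weights then evolve by
\begin{align}\label{eq:gf}
\diff w(t)=-H(x(t))\nabla L(w(t))\,\diff t,\qquad H(x):=\partial G(x)\partial G(x)^\top .
\end{align}
One shows that \eqref{eq:gf} is the mirror flow $\diff\nabla R(w(t))=-\nabla L(w(t))\,\diff t$ of a convex potential $R$, possibly after a change of time. An interpolating limit then minimizes the Bregman divergence of $R$ from the initial weights \citep{gunasekar2018,woodworth2020,azulay2021}. To know which regularizers this mechanism can produce, one has to know which potentials occur.

\citet{amid2020} asked this question, and \citet[Theorem 5.1]{li2022} answered that all smooth potentials occur. They embed the metric $\nabla^2R$ isometrically in $\RR^D$ by the theorem of \citet{nash1956}, and invert the embedding. The parameters must be initialized on the image, a submanifold of dimension $d$. In their Section 5.1 they point out that this sets the construction apart from the natural examples, which work on open sets of initializations. The difference matters, because a random initialization misses the submanifold.

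A fair version of the question for random initialization must let the potential vary with the initial point. This already happens for $w=u^{\odot2}-v^{\odot2}$, where the potential depends on the conserved products $u_iv_i$. In that example the parameter space is foliated by invariant leaves, and each leaf carries its own mirror flow. Nash's theorem says that a single leaf can carry any potential. \emph{Can such a leaf always be surrounded by others, so that the mirror structure survives a perturbation of the initialization?} There seems to be ample room, since $R$ is one function of $d$ variables, while $G$ consists of $d$ functions of as many variables as we like. We prove that the answer is no.

Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:main} we prove that, for $d\ge3$ and almost every initialization, any simulated potential satisfies an algebraic differential equation that depends only on $d$ and $D$ (Theorem~\ref{thm:main}). The only assumption on $G$ is smoothness, and arbitrary time warps are allowed. For commuting parametrizations the same holds when $d=2$.
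\item A generic potential satisfies no algebraic differential equation, and we give an explicit analytic example (Proposition~\ref{prop:generic}). The initializations at which a model simulates any such potential form a null set. Moreover, if a model simulates one of them at some point, then at almost every nearby point it simulates \emph{no mirror flow at all} (Corollary~\ref{cor:main}). So every construction of generic mirror flows is as sensitive to initialization as the one by Nash embedding.
\item In Section~\ref{sec:positive} we show that both dimension thresholds are sharp, and that every mirror flow is a limit of gradient flows whose parametrizations commute on open sets. These complements are elementary. They also give a non-separable commuting parametrization on an open set, as requested in the open question of \citet{li2022}.
\end{itemize}

\section{Related work}

\paragraph{Reparametrization and mirror flow.}
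\citet{amid2020} realize several classical mirror flows as gradient flows, and \citet{ghai2022} study discrete updates. \citet{li2022} introduce commuting parametrizations, prove that they give mirror flows, and give a necessary condition in terms of Lie brackets. Our identities \eqref{eq:identities} adapt that condition to time warps. Time warping is due to \citet{azulay2021} and is developed by \citet{vega2026}. Coordinatewise constructions appear in \citet{chou2023} and \citet{jacobs2026}; for general potentials the latter still refer to the Nash embedding. \citet{marcotte2025} and \citet{tao2026} use Lie algebras and conservation laws to decide when \eqref{eq:gf} closes in $w$ for a given model. We use the same foliation, in order to constrain all models at once.

\paragraph{Hessian geometry.}
If one potential serves every initialization without time warp, then $G$ is a Riemannian submersion, and $\nabla^2R$ has nonnegative sectional curvature by \citet{oneill1966}. If also $D=d$, the metric is flat. Flat Hessian metrics are governed by the WDVV equations \citep{dubrovin1996,totaro2004}, so even this case is a nontrivial integrable system. These curvature arguments do not apply once the potential varies with the initialization. Each potential is then tied only to a submanifold of large codimension, and such a submanifold can have any curvature. \citet{amari2014} study the different question of which metrics are Hessian.

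\paragraph{Differential algebra.}
The strategy of ruling out a representation by showing that it forces an algebraic differential equation goes back to Hilbert and \citet{ostrowski1920}. We linearize with K\"ahler differentials, as in \citet{johnson1969}. We also use the weighted symbols of \citet{douglis1955} and a standard argument with good filtrations \citep{bjork1979}. What is new is the system of Definition~\ref{def:leaf} and the proof of its rigidity.

\section{Preliminaries and notations}\label{sec:prelim}

\textbf{Notations.} Smooth means $\cC^\infty$, and null means of Lebesgue measure zero. We write $e_j$ for the standard basis vectors and $u\wedge v=uv^\top-vu^\top$. For $n\ge d$ we identify $\RR^d$ with the span of $e_1,\dots,e_d$ in $\RR^n$. A function is \emph{flat} at a point if it vanishes there together with all its derivatives.

\subsection{Parametrizations and simulation}

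A \emph{parametrization} is a smooth map $G:U\to\RR^d$ on an open set $U\subseteq\RR^D$. For $u\in\RR^d$ put $G_u=\inner{u}{G}$ and $X_u=\nabla G_u$. A point $x$ is \emph{regular} if $H(x)$ is invertible, and $G$ is regular if all points are. It is \emph{commuting} if $[X_u,X_v]=0$ on $U$ for all $u,v$. A \emph{time-dependent loss} $L_t$ is smooth in $w$ and piecewise constant and right-continuous in $t$, with finitely many pieces.

A \emph{potential} is a smooth function $R$ on an open subset of $\RR^d$ with $\nabla^2R\succ0$. Near each point it has a conjugate $Q$, with $\nabla Q=(\nabla R)^{-1}$. Our negative results are local, so they need no boundary condition on $R$.

\begin{definition}[Simulation]\label{def:sim}
We say that $G$ \emph{simulates} a potential $R$ \emph{at} $x$ if there is an open neighborhood $U_x$ of $x$, mapped by $G$ into the domain of $R$, with the following property. For every time-dependent loss, the gradient flow of $L_t\circ G$ started at $x$ satisfies
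\[
\frac{\diff}{\diff t}\nabla R(w(t))=-a(t)\nabla L_t(w(t)),\qquad w(t)=G(x(t)),
\]
for some $a(t)>0$, until it leaves $U_x$. Time derivatives are taken from the right, and the time warp $a$ may depend on the loss.
\end{definition}

Ordinary mirror flow is the case $a\equiv1$. A regular commuting parametrization simulates a potential at every point. This is the local form of \citet[Theorem 4.9]{li2022}.

Let $\cO(x)$ be the set of points reached by the flows in Definition~\ref{def:sim}. At $x'\in\cO(x)$ we may switch to any linear loss. So every nonzero vector is an eigenvector of $\nabla^2R(G(x'))H(x')$ with positive eigenvalue, which means that
\begin{align}\label{eq:conformal}
H(x')=a(x')\,\nabla^2R(G(x'))^{-1}\quad\text{with }a(x')>0,\qquad x'\in\cO(x).
\end{align}
In particular $x$ is regular and $D\ge d$.

\subsection{Hypertranscendental potentials}

A \emph{differential polynomial} $P$ is a polynomial with rational coefficients in variables indexed by the $\alpha\in\NN^d$ with $|\alpha|\ge2$. Substituting $\partial^\alpha R$ for these variables gives a function $P[R]$.

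\begin{definition}
A potential $R$ is \emph{hypertranscendental} if, for every nonzero differential polynomial $P$, the function $P[R]$ is nowhere flat.
\end{definition}

For an analytic $R$ on a connected domain, this says that $R$ solves no equation $P[R]=0$. The next proposition, proved in Appendix~\ref{app:generic}, shows that this is the typical behavior.

\begin{proposition}\label{prop:generic}
Let $\cP$ be the Baire space of potentials on $\RR^d$, with the topology of locally uniform convergence of all derivatives. The hypertranscendental potentials form a dense $G_\delta$ subset of $\cP$. One of them is the strongly convex entire function
\begin{align}\label{eq:example}
R(w)=d\,2^d\,e^{\|w\|_2^2}+\sum_{\alpha\in\NN^d}e^{-\sqrt{p_\alpha}}\,\frac{w^\alpha}{\alpha!},
\end{align}
where the $p_\alpha$ are distinct primes.
\end{proposition}

\section{Generic mirror flows are not simulated from random initialization}\label{sec:main}

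\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $D\ge d\ge3$. There is a nonzero homogeneous differential polynomial $P$, depending only on $d$ and $D$, with the following property. For every open $U\subseteq\RR^D$ and every smooth $G:U\to\RR^d$, there is a null set $N\subset U$ such that, whenever $G$ simulates a potential $R$ at a point $x\notin N$, the function $P[R]$ is flat at $G(x)$.

The same holds for $D\ge d=2$ if $G$ is required to be commuting.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $D$ be arbitrary and let $G:U\to\RR^d$ be a parametrization.
\begin{enumerate}
\item[(a)] If $d\ge3$, the set of points at which $G$ simulates some hypertranscendental potential is null.
\item[(b)] If $d\ge3$ and $G$ simulates a hypertranscendental potential at $x$, then at almost every point of some neighborhood of $x$ it simulates no potential.
\item[(c)] If $d\ge2$ and $G$ is commuting, there is no point at which it simulates a hypertranscendental potential.
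\end{enumerate}
\end{corollary}

One null set in (a) serves all hypertranscendental potentials together. This is much stronger than a null set for each of them. For $u^{\odot2}-v^{\odot2}$, for example, each individual potential occurs only on a null set when $d\ge 2$, although almost every initialization gives a mirror flow.

\begin{example}
Let $Q(\mu)=\sum_{k\ge1}e^{k\mu_1}k^{\mu_2}$ for $\mu_1<0$. Like any finite sum of exponentials with positive weights and positive definite Hessian, its partial sums with at least two terms are conjugates of potentials of commuting quadratic parametrizations. \citet{ostrowski1920} proved that $\sum_k s^k/k^{\sigma}$ satisfies no algebraic partial differential equation in $(s,\sigma)$. The derivatives of order at least two of a potential and of its conjugate are rational functions of each other, so the conjugate of $Q$ is hypertranscendental. By (c), no commuting parametrization on an open subset of any $\RR^D$ simulates it, however nonlinear the parametrization may be.
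\end{example}

\subsection{Reduction to a single leaf}

Near a typical initialization there are coordinates $(\mu,I,z)$, where $\mu$ is the dual variable, $I$ lists the conserved quantities, and $z$ is the remaining hidden state. We restrict to the leaf $I=0$. Of the neighboring leaves we remember only the Jacobian $J$ of $(\mu,I)$. This leads to the following system.

\begin{definition}[Leaf]\label{def:leaf}
Let $n\ge d\ge2$, $r\ge0$ and $D=n+r$. A \emph{leaf} of type $(n,r)$ consists of a $D$-vector $x$, an $n\times D$ matrix $J$ and an $n$-vector $\eta$, whose entries are real formal power series in $(\mu,z)\in\RR^d\times\RR^r$, subject to three conditions.
\begin{enumerate}
\item[(S1)] The last $r$ entries of $x$ are $z$, the matrix $M=JJ^\top$ is invertible, $J\partial_zx=0$, and $J\partial_{\mu_j}x=e_j$ for $j\le d$.
\item[(S2)] For $u\in\RR^d$, let $\Gamma_u$ consist of the last $r$ entries of $J^\top M^{-1}u$. Put $\sD_u=u\cdot\partial_\mu+\Gamma_u\cdot\partial_z$ and $C_u=(\sD_uJ)J^\top$. Then
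\[
C_u-C_u^\top=u\wedge\eta .
\]
\item[(S3)] The \emph{ratio} $\rho=(M^{-1})_{11}/(M^{-1})_{22}$ does not depend on $z$.
\end{enumerate}
The leaf is \emph{commuting} if $r=0$ and $\eta=0$.
\end{definition}

By (S1), the columns of $\partial_zx$ span $\ker J$. So a vector is determined by its image under $J$ and its last $r$ entries. In particular
\begin{align}\label{eq:horizontal}
\sD_ux=J^\top M^{-1}u .
\end{align}
Condition (S2) will come from the symmetry of $\nabla^2G_u$, with $\eta$ accounting for the time warp. It is the condition that an isolated Nash embedding does not have to meet.

\begin{lemma}\label{lem:reduction}
Let $d\ge2$ and let $G$ be a parametrization. There are a null set $N$ and smooth functions $\kappa_\alpha$, $|\alpha|\ge2$, on the set of regular points, such that the following hold whenever $G$ simulates $R$ at $x$.
\begin{enumerate}
\item[(a)] There is $c>0$ with $\kappa_\alpha(x)=c\,\partial^\alpha R(G(x))$ for all $|\alpha|\ge2$.
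\item[(b)] Let $Q$ be the conjugate of $R$ near $G(x)$. If $x\notin N$, then the Taylor series of $\partial_1^2Q/\partial_2^2Q$ at $\nabla R(G(x))$ is the ratio of a leaf with $n+r=D$. If $G$ is commuting, the leaf can be taken commuting.
\end{enumerate}
\end{lemma}

\subsection{Rigidity of leaves}

The next proposition is the main step.

\begin{proposition}\label{prop:rigid}
Fix $d\ge3$ and $(n,r)$. There is a nonzero polynomial $P_0$ with rational coefficients such that $P_0\big((\partial_\mu^\alpha\rho)_{\alpha\in\NN^d}\big)=0$ for every leaf of type $(n,r)$. For $d=2$ the same holds for commuting leaves.
\end{proposition}

Both results are proved in Appendix~\ref{app:main}. The idea for the proposition is as follows. If $\rho$ satisfied no equation, a generic leaf would admit infinitesimal deformations that change $\rho$ and oscillate rapidly in any prescribed direction $\tau$. By (S1) and (S2), the leading coefficient of such a deformation kills every $u\perp\tau$ and commutes with a symmetric operator $b_u$ built from $\sD_uM$. Genericity prevents the eigenvalues of $b_u$ from splitting, so the coefficient is a function of $b_u$. For $d\ge3$ any two directions have a common orthogonal vector, and this forces the eigenspaces of the coefficient to be independent of $\tau$. Such coefficients can exist. We show that they give exact solutions of the linearized equations which leave $\rho$ unchanged, so they can be subtracted.

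\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P_0$ be the product of the polynomials of Proposition~\ref{prop:rigid} over the finitely many types with $n+r=D$; for $d=2$ use only the type $(D,0)$. Put $\rho=\partial_1^2Q/\partial_2^2Q$. We have $\nabla^2Q=(\nabla^2R)^{-1}$ and $\partial_\mu=(\nabla^2R)^{-1}\partial_w$. So each $\partial^\alpha_\mu\rho$ is a rational function over $\QQ$ of the derivatives of $R$ of order at least two. Its denominator is a product of principal minors of $\nabla^2R$. Substituting in $P_0$ and clearing denominators gives a differential polynomial $P_1$. By Lemma~\ref{lem:reduction}(b), $P_1[R]$ is flat at $G(x)$ whenever $G$ simulates $R$ at $x\notin N$.

To see that $P_1\ne0$, choose a polynomial $\rho$ with $\rho(0)>0$ whose derivatives at $0$ are not a zero of $P_0$. Solve $\partial_1^2Q=\rho\,\partial_2^2Q$ recursively in powers of $\mu_1$, with $Q=\frac12\sum_{j\ge2}\mu_j^2$ and $\partial_1Q=0$ on $\mu_1=0$. A high truncation of this series is a potential near $0$, and its conjugate violates $P_1[R]=0$.

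Finally, if $G$ simulates $R$ at $x$, it also simulates $cR$ for all $c>0$. So any nonzero homogeneous component $P$ of $P_1$ has the required property.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The set in (a) is contained in $N$. For (b), write $\partial^\beta(P[R])=P_\beta[R]$, where $P_\beta$ is again homogeneous. Choose $\beta$ with $P_\beta[R](G(x))\ne0$. By Lemma~\ref{lem:reduction}(a), the smooth function $P_\beta((\kappa_\alpha)_\alpha)$ is nonzero at $x$, and hence on a neighborhood of $x$. If $G$ simulates $R'$ at a point $x'$ of this neighborhood, then $P_\beta[R'](G(x'))\ne0$, so $x'\in N$. This argument also applies when $d=2$ and $G$ is commuting. A commuting $G$ simulates a potential at every point near a regular point, and (c) follows.
\end{proof}

\section{Low-dimensional and approximate simulation are always possible}\label{sec:positive}

\subsection{Sharpness of the thresholds}

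\begin{proposition}
Let $d\le2$, let $R$ be a potential, and let $w$ be a point of its domain. There is a diffeomorphism $G$ from an open set $U\subseteq\RR^d$ onto a neighborhood of $w$ that simulates $R$ at every point of $U$. For $d=1$ it is commuting and needs no time warp.
\end{proposition}

\begin{proof}
For $d=1$, invert a primitive of $\sqrt{R''}$. For $d=2$, every smooth metric has local isothermal coordinates \citep{chern1955}. So there is $G$ with $\partial G^\top\,\nabla^2R(G)\,\partial G=a\,\mathrm{Id}$ for a function $a>0$. Equivalently, $H=a\,\nabla^2R(G)^{-1}$ on $U$.
\end{proof}

\subsection{An explicit family that approximates every mirror flow}

Let $v_1,\dots,v_D$ affinely span $\RR^d$, and define on the open positive orthant
\begin{align}\label{eq:family}
G(x)=\frac{1}{\|x\|_2^2}\sum_{k=1}^Dx_k^2\,v_k .
\end{align}
Normalized squares are a known parametrization of the simplex \citep{mei2020}. We combine them with the known density of log-sum-exp functions among convex functions \citep{calafiore2020}.

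\begin{proposition}\label{prop:approx}
The parametrization \eqref{eq:family} is regular and commuting. Let $R$ be a Legendre function that is a potential on the interior of its domain, and let $w(t)$, $0\le t\le t_1$, be its mirror flow for some time-dependent loss. Then $w$ is a uniform limit of gradient flows for the same loss with parametrizations of the form \eqref{eq:family}. The parametrizations and initializations depend only on $R$ and $w(0)$.
\end{proposition}

\begin{proof}
We have $(X_u)_k=2(\inner{u}{v_k}-G_u)x_k/\|x\|_2^2$, so $\|x\|_2$ is conserved. Put $\gamma=4/\|x(0)\|_2^2$ and $\mu(t)=-\int_0^t\nabla L_s(G(x(s)))\,\diff s$. Then $x_k(t)^2$ is proportional to $x_k(0)^2e^{\gamma\inner{v_k}{\mu(t)}}$. Thus $x(t)$ depends only on $x(0)$ and $\mu(t)$, and the flows commute. Moreover
\[
G(x(t))=\nabla Q_D(\mu(t)),\qquad Q_D(\mu)=\frac1\gamma\log\sum_{k=1}^Dx_k(0)^2e^{\gamma\inner{v_k}{\mu}} .
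\]
The matrix $H=\nabla^2Q_D$ is $\gamma$ times a nondegenerate covariance matrix, so $G$ is regular.

Subtract a linear function from $R$ so that $\nabla R(w(0))=0$. Let $(v_k)_{k\ge1}$ be dense in the interior of its domain. For large $D$, choose $x(0)$ with $\gamma=D$ and $x_k(0)^2$ proportional to $e^{-DR(v_k)}$. Up to an additive constant, $Q_D$ is within $(\log D)/D$ of $\max_{k\le D}(\inner{v_k}{\mu}-R(v_k))$. So it converges pointwise to $Q=R^*$ on the interior of the domain of $Q$. The gradients then converge locally uniformly \citep[Theorem 25.7]{rockafellar1970}. Gronwall's inequality for $\dot\mu=-\nabla L_t(\nabla Q(\mu))$ gives the claim.
\end{proof}

\begin{example}[A non-separable commuting parametrization]
Let $d\ge2$ and take the points $0,e_1,\dots,e_d$ in \eqref{eq:family}. Then $H=\gamma(\diag(w)-ww^\top)$, and the potential is the negative entropy on the simplex, up to scale and affine terms. These matrices span all symmetric $d\times d$ matrices. If a parametrization is separable in the sense of \citet[Definition 5.4]{li2022}, its matrices $H(x)$ are images of diagonal matrices under one fixed congruence. They then span a space of dimension at most $d$. So this smooth, regular, commuting parametrization on an open set is not separable.
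\end{example}

\section{Conclusion}

With a specially chosen initialization, reparametrized gradient flow can express every mirror flow. With a random initialization and at least three weights, it can express only a meagre set of them, whatever the number of parameters. Our theorem concerns exact simulation of trajectories, and Proposition~\ref{prop:approx} shows that exactness is essential.

Two questions remain. First, the proof does not compute $P$. It therefore does not decide the case of a given closed-form potential, which does satisfy some algebraic differential equation. Second, for $d=2$ we have settled the commuting case and the time-warped case, but not the case of non-commuting parametrizations without time warp.

\appendix

\section{Related basics for differential algebra}\label{app:algebra}

Let $K$ be a field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_s$. Let $\cD=K[\partial_1,\dots,\partial_s]$ be its ring of differential operators, and let $\cD_k$ be the operators of order at most $k$, with $\cD_k=0$ for $k<0$. The \emph{symbol} of order $k$ of $\sum_{|\alpha|\le k}c_\alpha\partial^\alpha$ is $\sum_{|\alpha|=k}c_\alpha\zeta^\alpha\in K[\zeta]$. Let $\Omega$ be the space of K\"ahler differentials of $K$ over $\QQ$, with universal derivation $\delta:K\to\Omega$. We use three standard facts.
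\begin{enumerate}
\item[(F1)] Elements of $K$ are algebraically independent over $\QQ$ if and only if their differentials are linearly independent over $K$ \citep[Theorem 16.14]{eisenbud1995}.
\item[(F2)] The space $\Omega$ is a left $\cD$-module with $\partial_i\delta f=\delta\partial_if$ for all $f\in K$ \citep{johnson1969}.
\item[(F3)] A first-order sentence about ordered fields that holds in $\RR$ holds in every real closed field \citep[Chapter 5]{bochnak1998}. In particular the spectral theorem holds there.
\end{enumerate}

Let $\cM$ be a left $\cD$-module generated by $g_1,\dots,g_m$, and give $g_i$ an integer \emph{weight} $k_i$. A \emph{relation of weight $k$} is an identity $\sum_i\Lambda_ig_i=0$ with $\Lambda_i\in\cD_{k-k_i}$. Its symbol is the row vector formed by the symbols of order $k-k_i$ of the $\Lambda_i$. The following lemma is standard, and we include its proof.

\begin{lemma}\label{lem:elim}
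Let $\zeta_0\in K^s$. Suppose that the symbols of the relations, evaluated at $\zeta_0$, have no common nonzero null vector in $K^m$. Then every $f\in\cM$ is annihilated by an operator whose top-order symbol is nonzero at $\zeta_0$.
\end{lemma}

\begin{proof}
Filter $\cM$ by $\cM_k=\sum_i\cD_{k-k_i}g_i$. The graded module $\gr\cM$ is finitely generated over $K[\zeta]$. Choose $m$ relations whose symbols are independent at $\zeta_0$. Their determinant $\Delta$ is homogeneous, say of degree $e$, and $\Delta(\zeta_0)\ne0$. By Cramer's rule $\Delta$ annihilates $\gr\cM$. So an operator $\Lambda\in\cD_e$ with symbol $\Delta$ maps $\cM_k$ into $\cM_{k+e-1}$.

Give $\cD f$ the induced filtration. Its graded module is a submodule of $\gr\cM$, so it is finitely generated. Lifting generators and inducting on $k$ gives $k_0$ such that $\cD f\cap\cM_k\subseteq\cD_{k+k_0}f$ for all $k$. If $f\in\cM_l$, then $\Lambda^jf=\Lambda'f$ for some $\Lambda'$ of order at most $l+k_0+j(e-1)$. For large $j$ this is less than $je$. Then $\Lambda^j-\Lambda'$ annihilates $f$ and has symbol $\Delta^j$.
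\end{proof}

\section{Omitted proofs in Section~\ref{sec:prelim}}\label{app:generic}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The space $\cP$ is a $G_\delta$ subset of a Fr\'echet space, so it is a Baire space. Fix $P\ne0$ and an integer $k\ge1$. Let $F$ be the set of $R\in\cP$ such that $P[R]$ is flat at some point of the closed ball of radius $k$. By compactness $F$ is closed. Given $R\in\cP$, choose polynomials $q_j\to R$ in $\cC^\infty(\RR^d)$. After small changes of their coefficients, $P[q_j](0)\ne0$. Then $P[q_j]$ is a nonzero polynomial and is nowhere flat. Let $\chi$ be smooth, compactly supported, and equal to $1$ near the ball. For large $j$ the functions $R+\chi(q_j-R)$ lie in $\cP\setminus F$, and they tend to $R$. So $F$ is nowhere dense. There are countably many pairs $(P,k)$, which proves the first claim.

The Hessian of the series in \eqref{eq:example} has norm at most $d\,e^{\|w\|_1}\le d\,2^de^{\|w\|_2^2}$. The Hessian of the first term is at least twice this multiple of the identity. So $R$ is strongly convex. Each $\partial^\alpha R(0)$ is a rational number plus $e^{-\sqrt{p_\alpha}}$. The numbers $\sqrt{p_\alpha}$ are algebraic and linearly independent over $\QQ$. By the Lindemann--Weierstrass theorem, the $\partial^\alpha R(0)$ are therefore algebraically independent. Hence $P[R](0)\neq0$ for every $P\ne0$, and the analytic function $P[R]$ is nowhere flat.
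\end{proof}

\section{Omitted proofs in Section~\ref{sec:main}}\label{app:main}

We prove the reduction to a leaf in Appendix~\ref{app:reduction}, a lemma of linear algebra in Appendix~\ref{app:linear}, and the rigidity of leaves in Appendix~\ref{app:rigid}.

\subsection{Reduction to a single leaf}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
On the set of regular points define
\[
Z_j=\sum_k(H^{-1})_{jk}\nabla G_k,\qquad h=\frac{H^{-1}}{\tr H^{-1}},\qquad
\theta_j=\frac1{d-1}\sum_{i,l}(h^{-1})_{il}\,(Z_ih_{jl}-Z_jh_{il}),
\]
where vector fields act as derivations. Since $Z_jG=e_j$, every iterated bracket $Y$ of at least two of the $Z_j$ satisfies $YG=0$. For each $\alpha$ with $|\alpha|\ge2$, fix a decomposition $\alpha=e_{j_1}+\dots+e_{j_k}+e_i+e_l$ and put
\[
\kappa_\alpha=(Z_{j_1}+\theta_{j_1})\cdots(Z_{j_k}+\theta_{j_k})\,h_{il}.
\]

\emph{Step 1: identities at a point of simulation.} Suppose that $G$ simulates $R$ at $x$. Write $f\equiv g$ if two smooth functions agree on $\cO(x)$. This set is invariant under short flows of each $X_u$, so $f\equiv g$ implies $Z_jf\equiv Z_jg$. Put $\varphi=\log\tr\nabla^2R$ and $\bar h=e^{-\varphi}\nabla^2R$. By \eqref{eq:conformal}, $h\equiv\bar h\circ G$. The expression $(\partial_j+\partial_j\varphi)\bar h_{il}=e^{-\varphi}\partial_j\partial_i\partial_lR$ is symmetric in $i$ and $j$. Contracting this symmetry with $(\bar h^{-1})_{il}$ gives $\theta_j\equiv(\partial_j\varphi)\circ G$. It follows that $\kappa_\alpha\equiv(e^{-\varphi}\partial^\alpha R)\circ G$, which proves (a). It also follows that, at $x$,
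\begin{align}\label{eq:identities}
Yh=0,\qquad (Z_j+\theta_j)h_{il}-(Z_i+\theta_i)h_{jl}=0,\qquad Z_i\theta_j-Z_j\theta_i=0
\end{align}
for all indices and all brackets $Y$ as above.

\emph{Step 2: the null set.} A zero of a smooth function $f$ at which $f$ is not flat lies on one of the hypersurfaces $\{\partial^\beta f=0,\ \nabla\partial^\beta f\ne0\}$. So these zeros form a null set. Consider the left sides of \eqref{eq:identities}, together with all minors of matrices whose columns are fields $Z_j$ or their iterated brackets. This is a countable family of functions that depends only on $G$. Let $N$ be the union of the corresponding null sets.

\emph{Step 3: formal coordinates.} Let $G$ simulate $R$ at a point outside $N$. Translate this point to $0$, and replace all functions by their Taylor series there. Then \eqref{eq:identities} holds identically. Let $\cL$ be the module generated by the $Z_j$ and their brackets, and let $d+r$ be its rank at $0$. All minors of size $d+r+1$ vanish identically. So $\cL$ has a basis of $d+r$ fields that are independent at $0$, and it is closed under brackets. By the formal Frobenius theorem, $\cL=\ker\diff I$ for a list $I$ of $D-d-r$ series with independent differentials and $I(0)=0$.

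Since $Z_jG=e_j$ and $Z_jI=0$, the differentials of $(G,I)$ are independent. After permuting the Euclidean coordinates, we can complete $(w,I)=(G,I)$ to a coordinate system by the last $r$ of them, which we call $z$. Each field $\partial_{z_k}$ lies in $\cL$ and kills $G$, so it is a combination of the brackets $Y$. Hence $h$ is a series in $(w,I)$. On such series $Z_j$ acts as $\partial_{w_j}$, so $\theta$ is also a series in $(w,I)$.

By the third identity in \eqref{eq:identities}, $\theta=\nabla_w\widehat\varphi$ for a series $\widehat\varphi(w,I)$, whose constant term we take to be $\varphi(G(0))$. By the second identity, $e^{\widehat\varphi}h=\nabla^2_w\widehat R$ for a series $\widehat R(w,I)$, which we take with no linear term. Now $\kappa_\alpha=e^{-\widehat\varphi}\partial_w^\alpha\widehat R$. By Step 1, $\widehat R(\cdot,0)$ is therefore the Taylor series of $R$ up to affine terms.

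\emph{Step 4: the leaf.} Put $\mu=\nabla_w\widehat R(G,I)$ and $y=(\mu,I)$. Let $J$ be the Jacobian of $y$ in the Euclidean coordinates, and let $M=JJ^\top$. Then $(y,z)$ is a coordinate system, and
\begin{align}\label{eq:JX}
JX_u=a\,u,\qquad a=e^{\widehat\varphi}/\tr H^{-1}.
\end{align}
Since $G$ is a series in $y$, the field $X_u$ lies in the row space of $J$. So $X_u=aJ^\top M^{-1}u$. Differentiating the $i$-th entry of \eqref{eq:JX} along $\nabla y_j$ gives
\[
\nabla^2y_i(X_u,\nabla y_j)+\nabla^2G_u(\nabla y_i,\nabla y_j)=u_i\inner{\nabla a}{\nabla y_j}.
\]
Restrict to $I=0$, and regard $x$, $J$ and $\eta=J\nabla\log a$ as series in $(\mu,z)$. Condition (S1) is the chain rule. The field $X_u/a$ is $\sD_u$, so the first term of the last display is $a(C_u)_{ij}$. The second term is symmetric in $i$ and $j$, so antisymmetrizing gives (S2). Finally $H_{jk}=a^2(M^{-1})_{jk}$ for $j,k\le d$, and $H=a\nabla^2Q$ on $I=0$. Thus $\rho=\partial_1^2Q/\partial_2^2Q$, which also gives (S3).

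If $G$ is commuting, then $\cL$ is spanned by the $X_u$, so $r=0$. Also $0=[X_u,X_v]\mu=(X_ua)v-(X_va)u$, so $a$ depends only on $I$. Multiplying $\widehat R$ by $a(0)/a(I)$ leaves $\widehat R(\cdot,0)$ unchanged and makes $a$ constant. Then $\eta=0$.
\end{proof}

\subsection{Linear families of symmetric operators}\label{app:linear}

Let $K$ be a real closed field, and let $W$ be a finite-dimensional vector space over $K$ with a positive definite inner product. Let $\cU\subseteq W$ be a subspace of dimension $d$, and let $u\mapsto B_u$ be a linear map from $\cU$ to the self-adjoint operators on $W$. For $u\ne0$, let $\pi_u$ be the orthogonal projection onto $u^\perp$, and put $b_u=\pi_uB_u\pi_u$. By the eigenspaces of $b_u$ we mean those of its restriction to $u^\perp$.

Call $u\neq0$ \emph{generic} if the number of these eigenspaces is maximal. This number is the dimension of the span of $\pi_u,b_u,b_u^2,\dots$, so the non-generic vectors lie in a proper algebraic subset of $\cU$. A self-adjoint operator $A$ is \emph{scalar at $u$} if $\Pi A\Pi\in K\Pi$ for the orthogonal projection $\Pi$ onto each eigenspace of $b_u$. Let $\cS$ be the space of self-adjoint operators that are scalar at every generic $u$. For a subspace $\cV\subseteq\cU$ put
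\[
\cZ(\cV)=\{A\in\cS:\ Au=0\text{ and }Ab_u=b_uA\text{ for all }u\in\cV\setminus\{0\}\}.
\]

\begin{lemma}\label{lem:linear}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] If $A$ is scalar at every $u$ in a Zariski dense subset of $\cU$, then $A\in\cS$.
\item[(b)] There is a nonzero linear form $\tau$ on $\cU$ with $\cZ(\ker\tau)=\cZ(\cU)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The operator $A$ is scalar at $u$ exactly when $\pi_uA\pi_u$ lies in the span of $\pi_u$, the powers of $b_u$, and the commutators $[b_u,\pi_uF\pi_u]$ with $F\in\mathrm{End}(W)$. Finitely many of these suffice, and they are rational in $u$. On a nonempty Zariski open set, the rank of this family is constant, both with and without $\pi_uA\pi_u$ adjoined. By hypothesis the two ranks agree there. So $A$ is scalar on a set that is dense for the order topology. Over $\RR$, the eigenprojections of $b_u$ are continuous near a generic $u$, because no eigenvalue can split. So an operator that is scalar on a dense set lies in $\cS$. For fixed dimensions this implication is a first-order sentence, and by (F3) it holds over $K$.

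(b) By (F3) we may take $K=\RR$. In a chart where one coordinate of $\tau$ is nonzero, parametrize $\ker\tau$ linearly, clear denominators in the defining conditions, and compare coefficients. This exhibits $\cZ(\ker\tau)$ as the kernel, in $\cS$, of a matrix that is rational in $\tau$. So on some open ball $\cB$ of nonzero forms it has constant dimension and a continuous basis. Shrink $\cB$ so that the following hold for each basis element $A(\tau)$.
\begin{itemize}
\item The number of distinct eigenvalues of $A(\tau)$ is constant. Its eigenvalues and eigenprojections are then continuous in $\tau$.
\item Each eigenvalue is identically zero or nowhere zero on $\cB$.
\item Each $\ker\tau$ contains a generic vector. This can be arranged because a proper algebraic set contains only finitely many hyperplanes.
\end{itemize}

Let $\Pi(\tau)$ be one of the eigenprojections of $A(\tau)$, and fix a generic $u$. If $\tau\in\cB$ and $\tau(u)=0$, then $A(\tau)$ kills $u$, commutes with $b_u$, and is scalar at $u$. So it acts as a scalar on $\RR u$ and on each eigenspace of $b_u$. Hence $\Pi(\tau)$ projects onto a sum of some of these spaces, and there are only finitely many such sums. By continuity, $\Pi$ is constant on the convex set $\{\tau\in\cB:\tau(u)=0\}$.

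Now fix $\tau\in\cB$. Only finitely many hyperplanes of $\ker\tau$ consist of non-generic vectors. So $\ker\tau\cap\ker\tau'$ contains a generic vector for every $\tau'$ outside finitely many two-dimensional spaces of forms. For such $\tau'\in\cB$ we get $\Pi(\tau')=\Pi(\tau)$. Since $d\ge3$, these $\tau'$ are dense, and $\Pi$ is constant on $\cB$.

The set $\bigcup_{\tau\in\cB}\ker\tau$ has nonempty interior. For nonzero $u$ in it, $\Pi$ commutes with $b_u$, and $\Pi u=0$ if the eigenvalue belonging to $\Pi$ is nonzero. These identities are rational in $u$, so they hold for all $u\ne0$. Therefore $A(\tau)\in\cZ(\cU)$ for every $\tau\in\cB$. This proves $\cZ(\ker\tau)\subseteq\cZ(\cU)$, and the reverse inclusion is clear.
\end{proof}

\subsection{Rigidity of leaves}\label{app:rigid}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Suppose that no such $P_0$ exists. Steps 1--4 treat $d\ge3$, and Step 5 treats commuting leaves with $d=2$.

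\emph{Step 1: a generic leaf.} Take the product of one copy of $\RR[[\mu,z]]$ for each leaf under consideration. Let $\cA$ be the subring generated over $\QQ$ by the entries of $x$, $J$, $\eta$ and $M^{-1}$, by $1/(M^{-1})_{22}$, and by all their derivatives. A sum of squares in $\cA$ vanishes only if each term does. In particular $\cA$ is reduced. By assumption, the nonzero polynomials over $\QQ$ in the $\partial_\mu^\alpha\rho$ form a multiplicative set that avoids $0$. Choose a minimal prime ideal $\mathfrak p$ of $\cA$ disjoint from this set.

Since $\cA$ is reduced and $\mathfrak p$ is minimal, $f\in\mathfrak p$ if and only if $fg=0$ for some $g\notin\mathfrak p$. From $fg=0$ we get $(\partial f)g^2=0$, so $\mathfrak p$ is stable under the derivations. From $g\sum f_i^2=0$ we get $\sum(f_ig)^2=0$, so each $f_i$ lies in $\mathfrak p$. Hence the fraction field of $\cA/\mathfrak p$ can be ordered. Let $K$ be a real closure of it. The derivations $\partial_\mu,\partial_z$ extend uniquely to $K$, and they still commute.

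We now have $x,J,\eta$ over $K$ that satisfy (S1)--(S3) and \eqref{eq:horizontal}. The matrix $M=JJ^\top$ is positive definite, and
\begin{align}\label{eq:independent}
\text{the elements }\partial_\mu^\alpha\rho\in K\text{ are algebraically independent over }\QQ .
\end{align}
Extend $\sD_u$ and $C_u$ linearly to $u\in K^d$. We use Appendix~\ref{app:linear} with
\[
W=K^n,\qquad\inner{v}{v'}=v^\top M^{-1}v',\qquad\cU=K^d,\qquad B_u=(\sD_uM)M^{-1}.
\]
Symmetric matrices $S$ correspond to self-adjoint operators $A=SM^{-1}$. The eigenspace of $b_u$ with eigenvalue $\lambda$ is $M\cE_{u,\lambda}$, where
\[
\cE_{u,\lambda}=\{p\in K^n:\ p^\top u=0,\ (\sD_uM-\lambda M)p\in Ku\}.
\]
Thus $A$ is scalar at $u$ exactly when the bilinear form $S$ is a multiple of $M$ on each $\cE_{u,\lambda}$.

\emph{Step 2: linearization.} We use $\delta:K\to\Omega$ and $\cD=K[\partial_\mu,\partial_z]$ from Appendix~\ref{app:algebra}. Let $\xi$ be $\delta x$ with its last $r$ entries replaced by zero. The derivatives of $z$ are $0$ or $1$, so $\partial\xi=\delta\partial x$ for each of our derivations $\partial$. Put
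\[
E=(\delta J)J^\top,\qquad S=E+E^\top=\delta M,\qquad T=E-E^\top,\qquad\varepsilon=\delta\eta .
\]
Let $V=\partial_zx$ and $u\in\QQ^d$. We have $JV=0$, $V^\top\sD_ux=0$, and $J^\top M^{-1}J+V(V^\top V)^{-1}V^\top=\mathrm{Id}$. Also $\delta(\sD_ux)=\sD_u\xi+V\delta\Gamma_u$. Applying $\delta$ to the first two identities and using the third gives
\begin{align*}
\delta J&=EM^{-1}J-J(\partial_z\xi)(V^\top V)^{-1}V^\top,\\
\delta\Gamma_u&=-(V^\top V)^{-1}\big(V^\top\sD_u\xi+(\partial_z\xi)^\top\sD_ux\big).
\end{align*}
Below, $\ell_u(\xi)$ stands for various expressions of the form $\ell(\sD_u\xi)+\ell'_u(\partial_z\xi)$. Here $\ell$ and $\ell'_u$ are fixed $K$-linear maps, and $\ell$ does not depend on $u$. Both $\delta\Gamma_u$ and $\delta J-EM^{-1}J$ have this form.

Applying $\delta$ to $J\sD_ux=u$ and using \eqref{eq:horizontal} gives
\begin{align}\tag{L1}\label{eq:L1}
(S+T)M^{-1}u+2J\,\sD_u\xi=0 .
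\end{align}
Next, since $(\sD_u\delta J)J^\top=\sD_uE-\delta J\,(\sD_uJ)^\top$,
\begin{align*}
\delta C_u&=(\sD_u\delta J)J^\top+(\delta\Gamma_u\cdot\partial_zJ)J^\top+(\sD_uJ)\,\delta J^\top\\
&=\sD_uE-EM^{-1}C_u^\top+C_uM^{-1}E^\top+\ell_u(\xi).
\end{align*}
Write $\Theta_u(S)=C_uM^{-1}S-SM^{-1}C_u^\top$. Then applying $\delta$ to (S2) gives
\begin{align}\tag{L2}\label{eq:L2}
\sD_uT+\Theta_u(S)-C_uM^{-1}T-TM^{-1}C_u^\top+\ell_u(\xi)=u\wedge\varepsilon .
\end{align}
Finally, let $u\in\QQ^d$ be generic and $p,q\in\cE_{u,\lambda}$. Apply $\delta$ to $q^\top(\sD_uM-\lambda M)p=0$. The terms with $\delta p$ and $\delta q$ vanish, because $u^\top\delta p=u^\top\delta q=0$. What remains is $q^\top(\sD_uS-\lambda S+\delta\Gamma_u\cdot\partial_zM)p=(q^\top Mp)\,\delta\lambda$. Therefore
\begin{align}\tag{L3}\label{eq:L3}
\text{the form }\ \sD_uS-\lambda S+\ell_u(\xi)\ \text{ is a multiple of $M$ on each }\cE_{u,\lambda}.
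\end{align}
We regard \eqref{eq:L1}--\eqref{eq:L3} as a homogeneous linear system in the unknowns $(\xi,T,S,\varepsilon)$, whose entries lie in $\Omega$.

\emph{Step 3: solutions that leave $\rho$ unchanged.} We first record an identity. Let $S_0$ be a symmetric matrix over $K$, let $A=S_0M^{-1}$, and let $0\ne u\in K^d$ satisfy $Au=0$. By (S2), $2C_u=\sD_uM+u\wedge\eta$. Since $A=\pi_uA\pi_u$, we get
\begin{align}\label{eq:commutator}
2\,q^\top\Theta_u(S_0)\,p=\inner{Mq}{[b_u,A]Mp}\qquad\text{whenever }p^\top u=q^\top u=0 .
\end{align}

Now let $A\in\cZ(\cU)$. Then the left side of \eqref{eq:commutator} vanishes for all $u$. For $i\le d$, the skew matrix $\Theta_{e_i}(S_0)$ therefore equals $e_i\wedge\nu_i$ for some $\nu_i\in K^n$. Taking $u=e_i+e_j$, $q=e_i-e_j$ and $p=e_l$ shows that $\nu_i$ and $\nu_j$ have the same $l$-th entry whenever $l\notin\{i,j\}$. Define $\varepsilon_0\in K^n$ by letting its $l$-th entry be that of any $\nu_i$ with $i\ne l$. Then $\nu_i-\varepsilon_0\in Ke_i$, so $\Theta_u(S_0)=u\wedge\varepsilon_0$ for all $u$.

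We claim that for every $f\in\Omega$,
\begin{align}\label{eq:exact}
(\xi,T,S,\varepsilon)=(0,\,0,\,fS_0,\,f\varepsilon_0)
\end{align}
solves \eqref{eq:L1}--\eqref{eq:L3}. The first two equations are immediate. For the third, $A$ acts on the eigenspace $M\cE_{u,\lambda}$ as a scalar $\sigma\in K$. So $(S_0-\sigma M)p=0$ for $p\in\cE_{u,\lambda}$. For $p,q$ in this space, applying $\sD_u$ to $q^\top(S_0-\sigma M)p=0$ gives
\[
q^\top(\sD_uS_0)p=(\sD_u\sigma+\sigma\lambda)\,q^\top Mp .
\]
Thus both $S_0$ and $\sD_uS_0$ are multiples of $M$ on $\cE_{u,\lambda}$, and \eqref{eq:L3} follows.

Choose a complement $\cC$ of $\cZ(\cU)M$ in the space of symmetric matrices over $K$. Subtracting finitely many solutions \eqref{eq:exact} from the solution of Step 2, we obtain a solution $(\xi,T,S',\varepsilon')$ with $S'\in\cC\otimes_K\Omega$. Let $\cM\subseteq\Omega$ be the $\cD$-module generated by the first $n$ entries of $\xi$, the entries of $T$ above the diagonal, the coordinates of $S'$ in a basis of $\cC$, and the entries of $\varepsilon'$. Every subtracted matrix satisfies $S_0M^{-1}e_j=0$ for $j\le d$. So
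\[
\delta(M^{-1})_{jj}=-e_j^\top M^{-1}SM^{-1}e_j=-e_j^\top M^{-1}S'M^{-1}e_j\qquad(j\le d),
\]
and hence $\delta\rho\in\cM$.

\emph{Step 4: the symbol.} Give $\xi$ and $T$ weight $1$, and give $S'$ and $\varepsilon'$ weight $2$. Then \eqref{eq:L1} and \eqref{eq:L2} are relations of weight $2$, and \eqref{eq:L3} gives relations of weight $3$. Let $\tau$ be given by Lemma~\ref{lem:linear}(b), and evaluate the symbols at $\zeta_0=(\tau,0)$. This replaces $\sD_u$ by $\tau(u)$ and $\partial_z$ by $0$.

Let $(\bar\xi,\bar T,\bar S,\bar\varepsilon)$ be a common null vector over $K$. Thus $\bar S\in\cC$, the last $r$ entries of $\bar\xi$ are zero, and
\begin{align}
\bar SM^{-1}u+2\tau(u)J\bar\xi&=0,\label{eq:s1}\\
\tau(u)\big(\bar T+\ell(\bar\xi)\big)+\Theta_u(\bar S)&=u\wedge\bar\varepsilon .\label{eq:s2}
\end{align}
These equations are linear in $u$, so they hold for all $u\in K^d$. The symbol of \eqref{eq:L3} says that $A=\bar SM^{-1}$ is scalar at every generic $u\in\QQ^d$ with $\tau(u)\ne0$. These vectors are Zariski dense in $K^d$, so $A\in\cS$ by Lemma~\ref{lem:linear}(a).

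Let $0\ne u\in\ker\tau$. Then \eqref{eq:s1} gives $Au=0$, and \eqref{eq:s2} with \eqref{eq:commutator} gives $[b_u,A]=0$. So $A\in\cZ(\ker\tau)=\cZ(\cU)$. Since $\bar S\in\cC$, this forces $\bar S=0$. Now \eqref{eq:s1} gives $J\bar\xi=0$, and so $\bar\xi=0$. By \eqref{eq:s2}, $u\wedge\bar\varepsilon=0$ for all $u\in\ker\tau$. This space has dimension at least two, so $\bar\varepsilon=0$, and then $\bar T=0$.

Lemma~\ref{lem:elim} now gives $\Lambda\in\cD$ with $\Lambda\,\delta\rho=0$ whose symbol is nonzero at $(\tau,0)$. By (S3), $\partial_z\delta\rho=0$, so we may delete every term of $\Lambda$ that contains a $z$-derivative. What remains is a nonzero operator $\sum_\alpha c_\alpha\partial_\mu^\alpha$, and
\[
\sum_\alpha c_\alpha\,\delta(\partial_\mu^\alpha\rho)=0 .
\]
By (F1) this contradicts \eqref{eq:independent}.

\emph{Step 5: commuting leaves with $d=2$.} Here $J$ is square and invertible, $\sD_u=u\cdot\partial_\mu$, and $2C_u=\sD_uM$. The matrices $F_j=J^{-1}\partial_{\mu_j}J=J^{-1}C_{e_j}(J^{-1})^\top$ are symmetric, and
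\[
\partial_{\mu_2}F_1-\partial_{\mu_1}F_2=[F_1,F_2].
\]
The left side is symmetric and the right side is skew, so both vanish. Since $B_{e_j}=2JF_jJ^{-1}$, the operators $B_u$ commute.

We repeat Steps 1--4 with two changes. The unknown $\varepsilon$ is omitted, because $\eta=0$. And $b_u$ is replaced everywhere by $B_u$, acting on all of $W$, so that $\cE_{u,\lambda}=\ker(\sD_uM-\lambda M)$. In the derivation of \eqref{eq:L3}, the terms with $\delta p$ and $\delta q$ now vanish by the definition of $\cE_{u,\lambda}$. Identity \eqref{eq:commutator} is replaced by $2\Theta_u(S_0)M^{-1}=[B_u,A]$, so Step 3 holds with $\varepsilon_0=0$.

It remains to check Lemma~\ref{lem:linear} in this setting. For generic $u$, the eigenspaces of $B_u$ are the joint eigenspaces of the family, which gives (a). For (b), choose a generic $u$ that has a nonzero component in every joint eigenspace not orthogonal to $\cU$, and choose $\tau$ with kernel $Ku$. An element of $\cZ(Ku)$ acts as a scalar on each joint eigenspace, and it vanishes on those not orthogonal to $\cU$. So it lies in $\cZ(\cU)$. Step 4 then gives the same contradiction.
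\end{proof}

\end{document}
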